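\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{\bf A short proof of the separation theorem for a pair of quadratic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\small{\bf Abstract.}\; Let $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$. Nguyen, Chu and Sheu proved that the level set $\{g=0\}$ separates $\{f=0\}$ exactly when $B=\lambda A$ for some $\lambda$ and the hyperplane $\{-\lambda f+g=0\}$ separates $\{f=0\}$. We prove this by completing one square and observing that one polynomial cannot change sign. No classification of quadrics, S-lemma or convexity theorem is used. The description of the separating hyperplanes and the mutual separation property follow from the same computation.

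\medskip
{\bf Key words.}\; Quadratic Functions, Level Sets, Separation, Resultant, Joint Numerical Range.

{\bf Mathematics Subject Classification (2020).} 90C20, 90C26, 15A63.
\end{quote}

\section{Introduction}\label{sec:intro}

Throughout, $f(x)=x^TAx+2a^Tx+a_0$ and $g(x)=x^TBx+2b^Tx+b_0$ are real functions on $\R^n$, $n\ge1$, with $A$ and $B$ symmetric. Either matrix may be singular or zero. We abbreviate $\{x\in\R^n: f(x)=0\}$ to $\{f=0\}$, and likewise for inequalities. The following notion is due to Nguyen and Sheu \cite[2019]{NS}.

\begin{definition}[\cite{NS}]\label{def:sep}
Let $S$ be one of the sets $\{f<0\}$, $\{f\le0\}$, $\{f=0\}$. We say that $\{g=0\}$ \emph{separates} $S$ if $S$ is the union of two non-empty sets $L^-$, $L^+$ with $g(u)g(v)<0$ whenever $u\in L^-$ and $v\in L^+$.
\end{definition}

Taking $L^\pm=S\cap\{\pm g>0\}$, one sees that this is the same as
\begin{equation}\label{eq:sep}
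g \text{ has no zero on } S,\quad\text{and}\quad g(u)<0<g(v)\ \text{ for some } u,v\in S.
\end{equation}

The case $S=\{f<0\}$ was used in \cite[2019]{NS} to explain the exceptional case in the S-lemma with equality of Xia et al.\ \cite[2016]{XWS}. The case $S=\{f=0\}$ was settled by Nguyen, Chu and Sheu \cite[2020]{NCS20}; see also their later article \cite[2024]{NCS24}. Their main theorem says that a separating quadric can always be exchanged for a hyperplane of the form $\{-\lambda f+g=0\}$. This result underlies their test for convexity of the joint numerical range \cite[2022]{NCS22}, and its consequences enter the nonhomogeneous Calabi theorem of Wang et al.\ \cite[2026]{WSN}.

We know of two earlier routes to the theorem. The proof in \cite{NCS20}, which is the version we compare with, first goes through the canonical forms of $f$ to decide when $\{f=0\}$ is disconnected. It then determines the entries of $B$ in four steps, by evaluating $g$ along lines and hyperbolas in $\{f=0\}$. Alternatively, separation makes the joint range of $(f,g)$ non-convex, so one can appeal to the theorem of Flores-Baz\'an and Opazo \cite[2016]{FO} that this range is convex when $A$ and $B$ are linearly independent. That moves the difficulty into \cite{FO}.

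Our proof uses neither. We slice $\R^n$ into lines parallel to $v-u$, where $u,v$ are as in \eqref{eq:sep}, and on each line we multiply the values of $g$ at the two roots of $f$. The product is a polynomial $R$ in the remaining variables. Separation forces $R$ to be negative everywhere, and the theorem can be read off from this inequality. The next example shows the mechanism.

\begin{example}
Let $f(t,y)=t^2-y^2-1$, whose roots in $t$ are $\pm\sqrt{y^2+1}$.
\begin{itemize}
\item For $g=f+2t+y$, the product is $R(y)=y^2-4(y^2+1)$. It is always negative, and $\{g=0\}$ separates $\{f=0\}$.
\item For $g=f+2t+y+\varepsilon y^2$ with $\varepsilon\neq0$, the product is $R(y)=(y+\varepsilon y^2)^2-4(y^2+1)$. It is negative at $0$ and positive for large $y$. Hence it vanishes somewhere, and the two curves meet.
\end{itemize}
\end{example}

The tools are classical. Up to a constant factor, $R$ is the resultant of $f$ and $g$ with respect to $t$, and a negative resultant is the familiar test for the roots of two real quadratics to interlace. Eliminating a variable in this way is a standard method for computing the intersection of two quadrics; see, e.g., Trocado and Gonzalez-Vega \cite[2019]{TG}. Restricting a quadratic map to the line through two given points is also common in convexity proofs, for instance in Nguyen \cite[2025]{N}. The results of Section \ref{sec:theory} are known and are attributed where they are stated. What we contribute is the proof.

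\section{Separation of Two Level Sets}\label{sec:theory}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 2.3]{NCS20}}]\label{thm:main}
The level set $\{g=0\}$ separates $\{f=0\}$ if and only if there is $\lambda\in\R$ such that $B=\lambda A$ and $\{-\lambda f+g=0\}$ separates $\{f=0\}$.
\end{theorem}

\begin{proof}
{[Proof for sufficiency]} For every $\lambda$, the functions $g$ and $-\lambda f+g$ agree on $\{f=0\}$. So one of them satisfies \eqref{eq:sep} exactly when the other does.

\medskip
\noindent[Proof for necessity] By the same observation, it is enough to find $\lambda$ such that $-\lambda f+g$ is affine. Take $u,v\in\{f=0\}$ with $g(u)<0<g(v)$.

\smallskip
\emph{Step 1: complete the square.} Choose coordinates $(t,y)\in\R\times\R^{n-1}$ with the $t$-axis parallel to $v-u$, so that $u$ and $v$ lie on one line $y=y_0$. On this line $f$ vanishes at $u$ and $v$, but not at the zero which $g$ has between them. Hence the coefficient $\alpha$ of $t^2$ in $f$ is non-zero. Complete the square by adding an affine function of $y$ to $t$, and choose $\lambda$ to cancel the $t^2$ term of $g$. Then
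\begin{equation}\label{eq:form}
f=\alpha\big(t^2-D(y)\big),\qquad -\lambda f+g=\ell(y)\,t+r(y),
\end{equation}
where $\ell$ is affine and $D$, $r$ are polynomials of degree at most two.

\smallskip
\emph{Step 2: fix the sign.} Put $R=r^2-\ell^2D$. If $D(y)\ge0$, then $f$ vanishes at the points $(\pm\sqrt{D(y)},y)$, so
\[
R(y)=g\big(\sqrt{D(y)},y\big)\,g\big(-\sqrt{D(y)},y\big)\neq0 .
\]
If $D(y)<0$, then clearly $R(y)\ge0$. Therefore
\[
\{R<0\}=\{R\le0\}\cap\{D\ge0\}.
\]
The left side is open and the right side is closed. The set contains $y_0$, because $R(y_0)=g(u)g(v)<0$. Since $\R^{n-1}$ is connected, it is the whole space:
\begin{equation}\label{eq:key}
r(y)^2<\ell(y)^2D(y)\qquad\text{for all } y\in\R^{n-1}.
\end{equation}

\emph{Step 3: compare degrees.} By \eqref{eq:key}, the affine function $\ell$ has no zero, so it is constant. The right side of \eqref{eq:key} then has degree at most two, so $r$ grows at most linearly and is affine. Thus $-\lambda f+g=\ell t+r(y)$ is affine, that is, $B=\lambda A$.
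\end{proof}

\begin{remark}
Singular matrices need no special treatment, and neither does $n=1$, where $\R^{n-1}$ is a point and $D,\ell,r$ are numbers.
\end{remark}

Theorem \ref{thm:main} leaves the case of a hyperplane. The canonical form of $f$, which is the starting point in \cite{NCS20}, now comes out of \eqref{eq:key}. The equivalence of (i), (ii) and (iv) below is \cite[Lemma 2.5]{NCS20}, with the scaling of $f$ made explicit.

\begin{theorem}\label{thm:affine}
Let $h(x)=c^Tx+c_0$ with $c\neq0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\{h=0\}$ separates $\{f=0\}$.
\item[\rm(ii)] There are $\kappa\ne0$, $1\le m\le n$ and affine coordinates in which
\[
\kappa f=-x_1^2+x_2^2+\cdots+x_m^2+1,\qquad h=\gamma_0+\gamma_1x_1+\cdots+\gamma_mx_m,
\]
where $\gamma_1\ne0$, and $\kappa f>0$ on $\{h=0\}$.
\item[\rm(iii)] For some $\sigma\in\{1,-1\}$, the matrix $\sigma A$ has a negative eigenvalue and $\sigma f>0$ on $\{h=0\}$.
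\item[\rm(iv)] For some $\sigma\in\{1,-1\}$, $\{h=0\}$ separates $\{\sigma f\le0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Apply \eqref{eq:form} and \eqref{eq:key} with $g=h$. Here $\lambda=0$, so $h=\ell t+r(y)$ with $\ell$ a non-zero constant and $r$ affine. By \eqref{eq:key}, $D$ is positive everywhere. Hence $D=\rho(1+x_2^2+\cdots+x_m^2)$ for some $\rho>0$, in suitable affine coordinates $x_2,\dots,x_n$ of the $y$-space. Setting $t=\sqrt\rho\,x_1$ and $\kappa=-1/(\alpha\rho)$ gives the form of $f$. For $j>m$, \eqref{eq:key} bounds $r$ on the $x_j$-axis, so $r$ does not involve $x_j$. This gives the form of $h$. On $\{h=0\}$ we have $t^2=r^2/\ell^2<D$, so $\kappa f=(D-t^2)/\rho>0$.

(ii)$\Rightarrow$(iii). Let $\sigma$ be the sign of $\kappa$.

(iii)$\Rightarrow$(i) and (iv). The function $h$ has no zero on $\{\sigma f\le0\}$. Take $p\in\{h=0\}$ and $d$ with $\sigma d^TAd<0$. The concave parabola $s\mapsto\sigma f(p+sd)$ is positive at $0$, so it has roots $s_-<0<s_+$. The values $h(p+s_\pm d)=s_\pm c^Td$ are non-zero and therefore have opposite signs. So \eqref{eq:sep} holds for both sets.

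(iv)$\Rightarrow$(iii). By \eqref{eq:sep}, $\sigma f>0$ on $\{h=0\}$, and $\{\sigma f\le0\}$ has points on both sides of this hyperplane. Thus $\sigma f$ is not convex.
\end{proof}

\begin{remark}
Condition (iii) gives the matrix test of \cite[Corollary 2.6]{NCS20}. Let $h(x_0)=0$, let the columns of $V$ be a basis of the null space of $c^T$, and put $M=\sigma V^TAV$ and $w=\sigma V^T(Ax_0+a)$. Then $\sigma f(x_0+Vz)=z^TMz+2w^Tz+\sigma f(x_0)$. This is positive for all $z$ exactly when
\[
M\succeq0,\qquad w\in\operatorname{range}(M),\qquad \sigma f(x_0)-w^TM^\dagger w>0,
\]
where $M^\dagger$ is the pseudoinverse. The other conditions of that test follow from (ii). The matrix $\sigma A$ has exactly one negative eigenvalue, and $a,c\in\operatorname{range}(A)$ because $f$ and $h$ are constant along the null space of $A$.
\end{remark}

Mutual separation is proved in \cite{NCS20} with the help of the S-lemma with equality. It is enough to look at one line.

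\begin{theorem}[{\cite[Theorem 2.7]{NCS20}}]\label{thm:mutual}
If $B\neq0$ and $\{g=0\}$ separates $\{f=0\}$, then $\{f=0\}$ separates $\{g=0\}$.
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem \ref{thm:main}. Since $B=\lambda A\ne0$, the coefficient $\lambda\alpha$ of $t^2$ in $g$ is non-zero. So on the line through $u$ and $v$, the function $g$ has degree two and $g(u)g(v)<0$. It therefore has one root strictly between $u$ and $v$ and one outside the segment $[u,v]$. On this line $f$ has the simple roots $u$ and $v$, so it takes opposite signs at the two roots of $g$. As $f$ and $g$ have no common zero, \eqref{eq:sep} holds with their roles exchanged.
\end{proof}

Because we have not used \cite{FO}, we also obtain a short proof of the convexity theorem quoted in Section \ref{sec:intro}. The passage from non-convexity to separation is that of \cite[Theorem 3.1]{NCS22}.

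\begin{corollary}[\cite{FO}]
If $A$ and $B$ are linearly independent, then the set $\{(f(x),g(x)):x\in\R^n\}$ is convex.
\end{corollary}

\begin{proof}
Suppose that a point $K$ outside the set lies between two points $P,Q$ of the set. Compose $(f,g)$ with an invertible affine map of $\R^2$ which sends $K$ to the origin and the line $PQ$ to the second coordinate axis. The new pair $(\tilde f,\tilde g)$ still has linearly independent quadratic parts. By \eqref{eq:sep}, $\{\tilde g=0\}$ separates $\{\tilde f=0\}$, which contradicts Theorem \ref{thm:main}.
\end{proof}

\section{Discussion}

The degree of $g$ matters only in the last step of the proof of Theorem \ref{thm:main}, so the argument extends beyond quadratic $g$. Let $g$ be a polynomial of degree $k\ge2$ which satisfies \eqref{eq:sep} on $\{f=0\}$. Division by $f=\alpha(t^2-D)$ gives $g=qf+\ell(y)t+r(y)$, with $\deg q\le k-2$ and a remainder of degree at most $k$. Step 2 applies unchanged and yields \eqref{eq:key}. Then $\ell$ has no real zero, so its degree $e$ is even, and \eqref{eq:key} gives $\deg r\le e+1$. The remainder thus has the odd degree $e+1$.

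Consequently, \emph{if $k$ is even, then $x^TAx$ divides the homogeneous part of $g$ of degree $k$}. For $k=2$ this is the relation $B=\lambda A$. The parity is needed, as $f=t^2-y^2-1$ and $g=t^3$ show. We do not know whether this extension is of use for the quartic optimization problems mentioned at the end of \cite{NCS20}.

\end{document}
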